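# PAC Learning of Random XOR Arbiter PUFs with O(√n log n) Chains from Chosen Challenges

Claude

*Autonomous unpublished manuscript*

**Abstract.** An arbiter Physically Unclonable Function (PUF) is commonly hardened against modeling attacks by XORing $k$ chains of $n$ stages each. Ganji, Tajik and Seifert proved that one chain is Probably Approximately Correct (PAC) learnable once its Gaussian delays are replaced by bounded integers. The published polynomial-time guarantees known to us all require either such integer delays or a constant number of chains. We show that, for independent real-valued Gaussian delays, all but an inverse-polynomial fraction of XOR arbiter PUFs with $k=O(\sqrt n\log n)$ chains can be learned in polynomial time from chosen challenges. The guarantee holds under any challenge distribution fixed independently of the instance. The algorithm recovers the individual chains, and its bound on the number of Challenge-Response Pairs (CRPs) does not depend on the error $\varepsilon$ for $\varepsilon\ge 2^{-n/20}$. With repeated measurements, learning remains polynomial under Gaussian arbiter noise on the scale of one stage's delay deviation. We also prove that $\sqrt n\log n$ is the limit for statistical queries on random pairs of neighbouring challenges.

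**Keywords:** XOR Arbiter PUF, Chosen Challenges, PAC Learning, Spectral Methods, Hermite Expansion

## 1 Introduction

An arbiter PUF derives a response bit from a race between two signals, whose routes are selected by a challenge. A single chain computes a linear threshold function and is easy to model [14]. Designers therefore XOR the responses of several chains [16], hoping that the attacker's effort grows exponentially with their number.

Ganji, Tajik and Seifert [8] studied modeling attacks in the PAC framework. Starting from Gaussian delays, they map all accumulated delays to integers in $[0,M]$ and represent one chain by an automaton. Angluin's algorithm [2], which also asks membership queries (chosen challenges), then learns the chain with error $\varepsilon$ and confidence $1-\delta$ from
$$O\big((n^2M^4+nM^2\log(1/\delta))/\varepsilon\big)$$
examples. They indicate an extension to a constant number of chains.

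For real-valued delays, the published bounds are exponential in $k$. In particular, Gopalan, Klivans and Meka [11] need time $O((nk/\varepsilon)^{k+1})$, using chosen challenges under a product distribution. Experiments suggest that much less is needed. Becker [4] models the chains one at a time from the reliability of responses, and Sayadi et al. [15] do so from the responses to neighbouring challenges. These attacks rely on evolutionary optimization and have no proof of convergence. This leaves open how many real-valued chains can provably be learned.

We give an answer in the Gaussian manufacturing model, for an attacker who chooses challenges. Our guarantees hold for all but an $n^{-a}$ fraction of instances, where $a$ is any constant. The contributions are the following.

**Polynomial-time learning of $O(\sqrt n\log n)$ chains.** Let $k\le n^{1-b}$ for a constant $b>0$, and put $\kappa=2+k/(\sqrt n\ln n)$. We learn the PUF in time $n^{O(\kappa\sqrt{\ln\kappa})}\varepsilon^{-1}\log^2(2/\delta)$, for $\varepsilon\ge2^{-n/20}$ and any challenge distribution independent of the instance. The exponent $k$ of the earlier bounds is thus replaced by roughly $k/(\sqrt n\ln n)$.

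**Recovery of real-valued chains.** No discretization is made, and $M$ disappears from the bounds. We recover the normalized weight vector of every chain, up to sign and order.

**A CRP bound independent of the accuracy.** For $\varepsilon\ge2^{-n/20}$, at most $n^{O(\kappa\sqrt{\ln\kappa})}\log(2/\delta)$ noise-free CRPs are read.

**Noise tolerance and a limit of the method.** Repeated measurements handle Gaussian arbiter noise. When $\kappa\to\infty$, polynomially many statistical queries of inverse-polynomial tolerance on neighbouring challenges no longer reveal the instance.

## 2 Notation and preliminaries

This section fixes the PUF model and the learning model, and collects the standard tools used later.

### 2.1 XOR Arbiter PUFs

A chain has $n$ stages, each with two direct and two crossed paths. Following the Gaussian model of [8], all path delays are independent $N(\mu,\omega^2)$ variables. We recall the usual linear description, cf. [14].

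On a challenge $c\in\{0,1\}^n$, stage $i$ multiplies the incoming delay difference by $(-1)^{c[i]}$ and adds $g_i+(-1)^{c[i]}g_i'$. Here $g_i\pm g_i'$ are the differences of its direct and of its crossed paths, so all $g_i,g_i'$ are independent $N(0,\omega^2)$. Put $d=n+1$, $x_i=(-1)^{c[i]+\dots+c[n]}$ and $x_d=1$. The final delay difference is $\sum_i(g_ix_{i+1}+g_i'x_i)$.

In units of $\sqrt2\,\omega$, the delay difference of chain $j$ is therefore
$$\Delta_j(x)=w_j\cdot x .$$
The weights $w_{j,i}$ are independent centered Gaussians. Their variance is $1$ for $i\in I:=\{2,\dots,n\}$ and $1/2$ for $i\in\{1,d\}$. For each fixed $x$, the $\Delta_j(x)$ are thus independent $N(0,n)$ variables.

An *instance* is the $d\times k$ matrix $W$ with columns $w_j$. We write $\bar w_j=w_j/\|w_j\|$. The response of the XOR arbiter PUF is
$$f(x)=\prod_{j=1}^k\operatorname{sgn}\Delta_j(x).$$
Almost surely no $\Delta_j(x)$ vanishes. Hence $f(-x)=(-1)^kf(x)$, and one CRP evaluates $f$ at any point of $\{\pm1\}^d$.

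Let $x^{\oplus i}$ be $x$ with coordinate $i$ negated, and define
$$f_i(x)=f(x)f(x^{\oplus i})\qquad(i\in I).$$
To *probe* $x$ means to obtain all $f_i(x)$, which takes $n$ CRPs. We write $\mathbb E_x$ for the uniform average over $\{\pm1\}^d$, and $\operatorname{vol}$ for the uniform measure.

### 2.2 The PAC Model with Chosen Challenges

The learner knows $n,k,\varepsilon,\delta$ and may evaluate $f$ on challenges of its choice. Responses are noise-free until Section 5. With probability at least $1-\delta$, it must output a hypothesis $h$ with
$$\operatorname{error}_D(h):=\Pr_{c\sim D}[h(c)\ne f(c)]\le\varepsilon .$$
The distribution $D$ is arbitrary, but is fixed before $W$ is drawn.

Throughout, we fix constants $a\ge1$ and $0<b\le1/10$, assume $1\le k\le n^{1-b}$, and put
$$\kappa=2+\frac{k}{\sqrt n\ln n},\qquad \beta=n^{-b/10}.$$
Thus $1/\sqrt n\le\sqrt{k/n}\le\beta^5$. Implied constants may depend on $a,b$, and $n$ is sufficiently large in terms of them. A quantity is *negligible* if it is $O(n^{-C})$ for every constant $C$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

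### 2.3 Gaussian and Matrix Tools

Let $Z$ be standard normal with density $\varphi$, and let $p(t)=\Pr[|Z|\le t]$. Then $p(t)\le t$ and $1-p(t)\le e^{-t^2/2}$ for $t\ge0$, and $p(t)\ge3t/4$ for $0\le t\le1/4$. Standard normals $Z,Z'$ with correlation $|\rho|\le1/2$ have joint density below $1/4$, so
$$\Pr[|Z|\le t,\ |Z'|\le t]\le t^2. \tag{1}$$

We use the following published facts. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

* **Hermite expansion** [13]. The normalized Hermite polynomials $\mathsf h_q$ form an orthonormal basis for the Gaussian measure. At correlation $\rho$, $\mathbb E[\mathsf h_q(Z)\mathsf h_{q'}(Z')]$ equals $\rho^q$ if $q=q'$, and $0$ otherwise.
* **Hypercontractivity** [13]. A polynomial $X$ of degree at most $q$ in independent Gaussians satisfies $(\mathbb E|X|^s)^{1/s}\le(s-1)^{q/2}(\mathbb E|X|^2)^{1/2}$ for $s\ge2$. By Minkowski's inequality, this also holds for matrices of such polynomials in the Frobenius norm.
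* **Singular values** [7]. For $k\le d$, all singular values of a standard Gaussian $d\times k$ matrix lie within $\sqrt k+t$ of $\sqrt d$, with probability at least $1-2e^{-t^2/2}$.
* **Perturbation** (Weyl and Davis–Kahan, see [18]). A symmetric perturbation of norm $t$ moves each eigenvalue of a symmetric matrix by at most $t$. If the two largest eigenvalues differ by $g>0$, it moves the top unit eigenvector by at most $3t/g$, up to sign.

W.o.p. the instance satisfies, for all $j$ and $i$,
$$|w_{j,i}|\le\ln n,\qquad \sum_l|w_{l,i}|\le2k+\ln^2n,\qquad \|W/\sqrt n-V\|=O(\beta^5\ln n), \tag{2}$$
where $V$ is a matrix with orthonormal columns $v_1,\dots,v_k$. The first bound is the Gaussian tail bound. The second follows from $\mathbb Ee^{|Z|}\le e^2$ and Markov's inequality. For the third, rescaling two rows makes $W$ standard Gaussian and changes it by $O(\sqrt k\ln n)$ in norm. The singular values of $W/\sqrt n$ are therefore $1+O(\beta^5\ln n)$, and replacing them by $1$ gives $V$. In particular, $\|w_j\|=(1+o(1))\sqrt n$.

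## 3 Representing XOR Arbiter PUFs by Their Response Flips

We first show that the second moments of the $f_i$ form matrices whose top eigenvectors approximate the chains. We then show that such an approximation lets us read the exact response of one chain at many challenges, and that these challenges determine the chain to high precision.

### 3.1 Moments of a Product over the Chains

The following lemma will be used twice. For a square matrix $X$, let $X^\circ$ be $X$ with its diagonal set to zero.

**Lemma 1.** *Restrict all vectors to $J$, where $J$ is either $\{1,\dots,d\}$ or this set with one element of $I$ removed. Let $n_J=n$ or $n-1$, respectively. Let $\chi_1,\dots,\chi_k$ be fixed bounded even functions with $\mathbb E\chi_l(Z)=1$. Define*
$$\nu(x)=\prod_l\chi_l\Big(\frac{w_l\cdot x}{\sqrt{n_J}}\Big),\qquad \lambda_l=\mathbb E[\chi_l(Z)(Z^2-1)],\qquad R(\rho)=\prod_l\mathbb E[\chi_l(Z)\chi_l(Z')],$$
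*where $Z,Z'$ have correlation $\rho$. Suppose that $R(1/2)\le1+\xi$ with $1/n\le\xi\le2$, and that $R(1)\le e^{n/10}$. Then w.o.p., uniformly in the choice of the $\chi_l$, both*
$$|\mathbb E_x\nu-1|\quad\text{and}\quad\Big\|\mathbb E_x[\nu(x)(xx^T-\mathrm{Id})]-\frac1{n_J}\sum_l\lambda_l(w_lw_l^T)^\circ\Big\|_F$$
*are at most $\beta^{-1/4}\sqrt{\xi/n}$.*

*Proof.* Expand every $\chi_l$ in Hermite polynomials, and let $\nu_q(x)$ collect the terms of total degree $q$ in the product. Only even $q$ occur. The Hermite identity gives
$$\mathbb E_W[\nu_q(x)\nu_{q'}(x')]=\mathbf 1[q=q']\,r_q\rho^q,\qquad R(\rho)=\sum_qr_q\rho^q,$$
where $r_q\ge0$, $r_0=1$, and
$$\rho=\rho(x,x')=\frac1{n_J}\sum_{i\in J}\operatorname{Var}(w_{1,i})\,x_ix_i'.$$
The hypothesis gives $r_q\le2^q\xi$ for $q\ge2$. For independent uniform $x,x'$, Hoeffding's inequality gives
$$\Pr[|\rho|>t]\le2e^{-n_Jt^2/2}. \tag{3}$$

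Put $Y_q=\mathbb E_x\nu_q$ and $X_q=\mathbb E_x[\nu_q(x)(xx^T-\mathrm{Id})]$. Then $Y_0=1$ and $X_0=0$. Since $\nu_2=\sum_l\frac{\lambda_l}2((w_l\cdot x)^2/n_J-1)$, we have
$$X_2=\frac1{n_J}\sum_l\lambda_l(w_lw_l^T)^\circ .$$
It remains to bound $\sum_{q\ge2}Y_q$ and $\sum_{q\ge4}X_q$.

The Frobenius inner product of $xx^T-\mathrm{Id}$ and $x'x'^T-\mathrm{Id}$ is $(x\cdot x')^2-|J|$. Every fixed moment of $x\cdot x'/\sqrt n$ and of $\sqrt n\rho$ is bounded. So, for each fixed even $q\ge2$,
$$\mathbb E_WY_q^2=r_q\mathbb E\rho^q=O_q(\xi n^{-q/2}),\qquad \mathbb E_W\|X_q\|_F^2\le r_q\mathbb E[(x\cdot x')^2\rho^q]=O_q(\xi n^{1-q/2}).$$

Fix an even $Q\ge4$. In our two sums, every term with $q<Q$ has second moment $O_Q(\xi/n)$. By hypercontractivity and Markov's inequality with an arbitrarily high fixed moment, these terms contribute at most $\frac12\beta^{-1/4}\sqrt{\xi/n}$ w.o.p.

For the other terms, note that $\sum_{q\ge Q}r_q\rho^q$ is at most $\xi(2\rho)^Q$ when $|\rho|\le1/2$, and is always at most $R(1)$. By orthogonality and (3), either tail sum has second moment at most
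$$d^2\big(\xi\,\mathbb E(2\rho)^Q+2e^{-n_J/8+n/10}\big)=O_Q(\xi n^{2-Q/2}).$$
Its norm exceeds $\sqrt{\xi/n}$ with probability $O_Q(n^{3-Q/2})$. Since $Q$ is arbitrary, the lemma follows. ∎

### 3.2 Building Matrices out of an XOR Arbiter PUF

For $i\in I$, define
$$H_i=\frac{\sqrt n}{4\varphi(0)}\cdot\frac{\mathbb E_x[f_i(x)(xx^T-\mathrm{Id})]}{\mathbb E_xf_i(x)}. \tag{4}$$
Although $f_i$ is a product over the chains, $H_i$ is nearly a sum over them. Second moments have been used before to find hidden directions, for example by Vempala [17] for Gaussian inputs. Here the coefficients of the sum vary with $i$, which separates the individual chains.

**Lemma 2.** *W.o.p., for all $i\in I$,*
$$\mathbb E_xf_i\ge n^{-9\kappa}\qquad\text{and}\qquad\Big\|H_i-\sum_l|w_{l,i}|\,v_lv_l^T\Big\|\le\beta^4/2 .$$

*Proof.* Fix $i$ and condition on values of $w_{1,i},\dots,w_{k,i}$ satisfying the first two bounds in (2). Let $J$ omit $i$, and put $\tau_l=|w_{l,i}|/\sqrt{n-1}$. Negating $x_i$ changes the response of chain $l$ exactly when $|\sum_{r\in J}w_{l,r}x_r|<|w_{l,i}|$. Hence $f_i=\mu_i\nu$ in the notation of Lemma 1, with
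$$\chi_l(z)=\frac{1-2\cdot\mathbf 1[|z|<\tau_l]}{1-2p(\tau_l)},\qquad \mu_i=\prod_l(1-2p(\tau_l)).$$

We have
$$\mu_i\ge e^{-4\sum_l\tau_l}\ge e^{-9k/\sqrt n-1}\ge2n^{-9\kappa}.$$
As $\kappa\ln n=O(\sqrt n)$, it follows that $R(1)=\mu_i^{-2}\le e^{n/10}$. Each factor of $R(1/2)$ equals $1+\operatorname{Cov}(\chi_l(Z),\chi_l(Z'))$, which is at most $1+5\tau_l^2$ by (1). Thus
$$R(1/2)\le\exp\big(5k\ln^2n/(n-1)\big)\le1+\beta^9 .$$

Lemma 1 applies with $\xi=\beta^9$, and its error bound is $\beta^{17/4}/\sqrt n$. In particular, $\mathbb E_xf_i=\mu_i(1+O(n^{-1/2}))$, which proves the first claim. Moreover, $\int_{-\tau}^\tau(z^2-1)\varphi(z)\,dz=-2\tau\varphi(\tau)$, so
$$\lambda_l=\frac{4\tau_l\varphi(\tau_l)}{1-2p(\tau_l)}=\frac{4\varphi(0)}{\sqrt n}\,|w_{l,i}|\,\big(1+O(\ln n/\sqrt n)\big).$$

Since $f_i$ does not depend on $x_i$, row and column $i$ of $H_i$ vanish. Let $w_l'$ be $w_l$ with coordinate $i$ set to zero. We have shown that $H_i$ is within $O(\beta^{17/4})$ of
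$$\frac1n\sum_l\alpha_l(w_l'w_l'^T)^\circ,\qquad \alpha_l=|w_{l,i}|+O(\ln^2n/\sqrt n).$$
Now use (2). Restoring the diagonal changes this matrix by $O(k\ln^3n/n)$ in norm. The matrix with columns $w_l'/\sqrt n$ is within $O(\beta^5\ln n)$ of $V$. Replacing these columns by $v_l$, and $\alpha_l$ by $|w_{l,i}|$, therefore costs $O(\beta^5\ln^2n)$. All errors are $o(\beta^4)$, and a union bound over $i$ completes the proof. ∎

Given symmetric estimates $\hat H_i$, we use the following *selection rule*. Go through those $i\in I$ for which the two largest eigenvalues of $\hat H_i$ differ by at least $\beta^2$. Keep the top unit eigenvector, unless its inner product with a vector already kept exceeds $1/2$ in absolute value.

**Lemma 3.** *W.o.p. the instance has the following property. Whenever $\|\hat H_i-H_i\|\le\beta^4/2$ for all $i\in I$, the rule keeps exactly $k$ vectors. They can be numbered $u_1,\dots,u_k$ so that $\|u_j-s_jw_j/\sqrt n\|=O(\beta^2)$ for some signs $s_j$.*

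*Proof.* By Lemma 2, $\hat H_i$ is within $\beta^4$ of $\sum_l|w_{l,i}|v_lv_l^T$, whose eigenvalues are the $|w_{l,i}|$ and zeros. If $\hat H_i$ passes the gap test, the latter matrix has a gap of at least $\beta^2/2$. The top eigenvector of $\hat H_i$ is then within $O(\beta^2)$ of some $\pm v_l$.

We show that every chain $j$ occurs. For fixed $i$, let $Y$ be the maximum of $0$ and all $|w_{l,i}|$ with $l\ne j$. By symmetry, $\Pr[|w_{j,i}|>Y]=1/k$. The standard bound $\varphi(y)/\Pr[Z>y]\le y+1$ gives
$$\Pr[|Z|>y+2\beta^2]\ge\tfrac12\Pr[|Z|>y]\qquad(0\le y\le\ln n).$$
Since $Y\le\ln n$ w.o.p., the event $|w_{j,i}|>Y+2\beta^2$ has probability at least $1/(3k)$.

These events are independent for different $i$. None of them occurs with probability at most $e^{-(n-1)/(3k)}$, which is negligible. When one occurs, $\hat H_i$ passes the test and yields an approximation to $\pm v_j$. As the $v_j$ are orthonormal, the rule keeps exactly one vector per chain. The stated bound follows from (2). ∎

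### 3.3 Reading the Response of a Single Chain

The bound in Lemma 3 is too weak for prediction, because the errors of $k$ chains accumulate. We use the $u_j$ only to decode probes.

Define $G(x)\in\mathbb R^d$ by $G_i(x)=-x_if_i(x)/\sqrt n$ for $i\in I$, with its other two coordinates zero. Then $\|G(x)\|\le1$. Put $\psi(t)=p(|t|/2)$ and, for $t\in\mathbb R^k$,
$$S_j(t)=2\operatorname{sgn}(t_j)\,\varphi(t_j/2)\prod_{l\ne j}\psi(t_l).$$
Write $\Delta(x)=(\Delta_1(x),\dots,\Delta_k(x))$. The sign of $S_j(\Delta(x))$ is the response of chain $j$, and the other chains affect only its magnitude. Call $x$ *$j$-sound* if
$$\big|G(x)\cdot w_j/\sqrt n-S_j(\Delta(x))\big|\le\beta^2 .$$

**Lemma 4.** *For every fixed $x$, $j$ and $r>0$,*
$$\Pr_W\big[x\text{ is not $j$-sound and }|\Delta_j(x)|\le r\big]\le r\,e^{-n^{0.9}}.$$

*Proof.* The variables $y_{l,i}=x_iw_{l,i}$, $i\in I$, are independent standard normals. For $t\in\mathbb R^k$ with nonzero coordinates, put
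$$\Psi(t,y)=-\frac1n\sum_{i\in I}y_{j,i}\prod_l\operatorname{sgn}(t_l)\operatorname{sgn}(t_l-2y_{l,i}).$$
Then $G(x)\cdot w_j/\sqrt n=\Psi(\Delta(x),y)$. Direct integration gives
$$\mathbb E[\operatorname{sgn}(t_l)\operatorname{sgn}(t_l-2Z)]=\psi(t_l),\qquad \mathbb E[-Z\operatorname{sgn}(t_j-2Z)]=2\varphi(t_j/2).$$
So for fixed $t$, the mean of $\Psi(t,y)$ is $(1-1/n)S_j(t)$. Its summands are independent and have absolute values $|y_{j,i}|$, so they are sub-Gaussian with an absolute constant. Consequently, uniformly in $t$,
$$\Pr_y\big[|\Psi(t,y)-S_j(t)|>\beta^2\big]\le2e^{-\Omega(n\beta^4)}.$$

To substitute $t=\Delta(x)$, we use the two end weights of each chain. They are independent of $y$, and their variances sum to $1$. Given $y$, the vector $\Delta(x)$ is therefore Gaussian with identity covariance, and its density is at most $1$. Integrate the last bound over the box $|t_j|\le r$, $|t_l|\le n$ for $l\ne j$. Add the probability that $|\Delta_j|\le r$ while some other $|\Delta_l|$ exceeds $n$. The probability in the lemma is then at most
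$$4r(2n)^{k-1}e^{-\Omega(n\beta^4)}+2rk\,e^{-n/2}.$$
The claim follows from $k\le n\beta^{10}$ and $n\beta^4\ge n^{0.96}$. ∎

### 3.4 Challenges Close to the Boundary of a Chain

A *scale* is a power of two $\zeta\in[2^{-n/19},1]$. Set
$$\Lambda=\frac{20(11\kappa+a+6)}b,\qquad T=\sqrt{8\ln(2\Lambda)},\qquad N_1=4n^{a+3+2\kappa T}.$$
Then $T=O(\sqrt{\ln\kappa})$, so $N_1=n^{O(\kappa\sqrt{\ln\kappa})}$ and $\ln N_1=O(n^{0.6})$.

The next lemma provides readable challenges at every scale. It also shows that they are spread in all directions along the boundary of the chain.

**Lemma 5.** *Fix a chain $j$ and a scale $\zeta$, and put $\eta=\zeta n^{-a-3}$. With probability $1-O(n^{-a-4})$ over $W$, the following hold.*

*(i) The set $F_{j,\zeta}=\{x:|\Delta_j(x)|\le4n\zeta\}$ has volume at most $\zeta n^{a+5}$. Its points that are not $j$-sound have volume at most $\zeta e^{-n^{0.8}}$.*

*(ii) There is a set $A_{j,\zeta}$ of volume at least $\zeta/N_1$ on which $|\Delta_j(x)|\le\eta\sqrt n$ and $|S_j(\Delta(x))|\ge\sqrt\beta/2$. For $x$ uniform in this set, $z=\operatorname{sgn}(\Delta_j(x))\,x$ satisfies*
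$$\|\mathbb Ez\|\le\frac1{8\sqrt d},\qquad \mathbb E(v\cdot z)^2\ge\tfrac34\|v\|^2\quad\text{for all }v\perp w_j .$$

*Proof.* The expected volumes in (i) are at most $4\sqrt n\,\zeta$ and, by Lemma 4, $4n\zeta e^{-n^{0.9}}$. Markov's inequality proves (i).

For (ii), put $\tau=T/\sqrt n$ and
$$A_0=\{x:|\Delta_j(x)|\le\eta\sqrt n,\ \ |\Delta_l(x)|>T\text{ for all }l\ne j\}.$$
Each fixed point belongs to $A_0$ with probability
$$P=p(\eta)(1-p(\tau))^{k-1}\ge\tfrac\eta2e^{-2k\tau}\ge2\zeta/N_1\ge e^{-n/10}.$$

*Second moments.* Apply Lemma 1 with all $d$ coordinates to $\nu=\mathbf 1_{A_0}/P$. Here
$$\chi_j(z)=\frac{\mathbf 1[|z|\le\eta]}{p(\eta)},\qquad \chi_l(z)=\frac{\mathbf 1[|z|>\tau]}{1-p(\tau)}\quad(l\ne j).$$
By (1), factor $j$ of $R(1/2)$ is at most $2$. The product of the other factors is at most $(1+2\tau^2)^k\le3/2$. Also $R(1)=1/P$, so we may take $\xi=2$.

We have $|\lambda_j|\le1$, and $\lambda_l=2\tau\varphi(\tau)/(1-p(\tau))\in[0,1]$ for $l\ne j$. For every unit $v\perp w_j$, it follows from (2) that
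$$\frac1n\sum_l\lambda_l\,v^T(w_lw_l^T)^\circ v\ \ge\ \frac1n\sum_{l\ne j}\lambda_l(v\cdot w_l)^2-\frac{k\ln^2n}n\ \ge\ -o(1).$$
Thus w.o.p. $\operatorname{vol}A_0=(1+o(1))P$, and the average of $(v\cdot x)^2$ over $A_0$ is at least $1-o(1)$ for all such $v$ simultaneously.

*First moments.* Let $Y=\mathbb E_x[\nu(x)\operatorname{sgn}(\Delta_j(x))\,x]$. We expand $\mathbb E_W\|Y\|^2$ as an average over pairs $x,x'$.

Suppose $|\rho(x,x')|\le1/2$. On $[-\eta,\eta]^2$, the joint density of $Z,Z'$ differs from its value at the origin by at most $\eta^2/2$. A constant integrates to zero against $\operatorname{sgn}Z\operatorname{sgn}Z'$. So chain $j$ contributes a factor of absolute value at most $2\eta^4/p(\eta)^2\le4\eta^2$. The other chains together contribute at most $3/2$, since their factors are even power series in $\rho$ with nonnegative coefficients.

For any other pair, the product of all factors has absolute value at most $1/P$. Using $|x\cdot x'|\le d$ and (3), we obtain
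$$\mathbb E_W\|Y\|^2\le d\,(6\eta^2+2e^{-n/40}).$$
Hence $\|Y\|\le1/(20\sqrt d)$, except with probability $O(n^{-2a-4})$. The mean of $z$ over $A_0$ is $Y/\mathbb E_x\nu=(1+o(1))Y$.

*Removing weak points.* Call $x\in A_0$ weak if $\prod_{l\ne j}\psi(\Delta_l(x))<\sqrt\beta$. Given that a fixed $x$ lies in $A_0$, the $\Delta_l(x)$, $l\ne j$, are independent. Each has density at most $1/\sqrt n$, supported on $|t|>T$. For such $t$ we have $-\ln\psi(t)\le2e^{-t^2/8}$, and so
$$\psi(t)^{-\Lambda}\le\exp\big(e^{-(t^2-T^2)/8}\big)\le1+2e^{-(|t|-T)^2/8}.$$
The conditional mean of $\psi(\Delta_l)^{-\Lambda}$ is therefore at most $1+11/\sqrt n$. By Markov's inequality,
$$\Pr_W[x\text{ is weak}\mid x\in A_0]\le\beta^{\Lambda/2}e^{11k/\sqrt n}\le n^{-a-6}.$$
Thus the weak points have volume at most $P/n^2$, except with probability $n^{-a-4}$.

Let $A_{j,\zeta}$ be $A_0$ without these points. Its volume is at least $P/2\ge\zeta/N_1$, and $|S_j|\ge\sqrt\beta/2$ on it. The removal changes the mean of $z$ by $O(\sqrt d/n^2)$, and its second moment in any unit direction by $O(d/n^2)$. This proves (ii). ∎

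Finally, the two moment conditions force every consistent linear separator to be close to the true one.

**Lemma 6.** *Let $w$ be a unit vector. Consider a nonempty list of points $z\in\{\pm1\}^d$ with $0\le w\cdot z\le2\eta$. Suppose that $\|\operatorname{avg}z\|\le1/(4\sqrt d)$ and $\operatorname{avg}(v\cdot z)^2\ge\|v\|^2/2$ for all $v\perp w$. Then every unit vector $u$ with $u\cdot z>0$ on the list satisfies $\|u-w\|\le23\sqrt d\,\eta$.*

*Proof.* Write $u=\lambda w+v$ with $v\perp w$, and put $\lambda_+=\max(\lambda,0)$. On the list, $v\cdot z\ge-2\eta\lambda_+$, so $|v\cdot z|\le v\cdot z+4\eta\lambda_+$. Therefore
$$\tfrac12\|v\|^2\le\sqrt d\,\|v\|\operatorname{avg}|v\cdot z|\le\tfrac14\|v\|^2+4\sqrt d\,\eta\lambda_+\|v\|,$$
which gives $\|v\|\le16\sqrt d\,\eta\lambda_+$. If $\lambda\le0$, then $u=-w$, contradicting $u\cdot z>0$. So $\lambda>0$, and $\|u-w\|^2=2(1-\lambda)\le2\|v\|^2$. ∎

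## 4 PAC-learning of XOR Arbiter PUFs

The algorithm $\mathcal L$ is given in Table 1. It obtains rough chains from eigenvectors and then repeatedly halves their error. In each round, it queries only challenges near the current estimate of the boundary. This localization comes from margin-based active learning [3].

Let $\zeta_*$ be the largest power of two not exceeding $\varepsilon n^{-a-7}$. A run aborts if one of its steps cannot be carried out. If step 6 fails, $\mathcal L$ returns an arbitrary PUF.

| Step | Algorithm $\mathcal L$, with input $n,k,\varepsilon,\delta$ and access to $f$ |
|---|---|
| | **One run** |
| 1 | Probe $\lceil n^{18\kappa+9}\rceil$ uniform points. Compute $\hat H_i$ from (4) using sample averages. Obtain $u_1,\dots,u_k$ by the selection rule, and set $\hat w_j:=u_j$. |
| 2 | For each $j$, and for $\zeta=1,\frac12,\dots,2\zeta_*$, perform the round consisting of steps 3–5. Then return $\{\pm\hat w_1,\dots,\pm\hat w_k\}$. |
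| 3 | Draw $\lceil n^3N_1/\zeta\rceil$ fresh uniform points. Keep those with $\lvert\hat w_j\cdot x\rvert\le2\zeta\sqrt d$. Abort if more than $4n^{a+8}N_1$ are kept. |
| 4 | Probe the kept points. For each one with $\lvert G(x)\cdot u_j\rvert>\beta$, record $z=\operatorname{sgn}(G(x)\cdot u_j)\,x$. |
| 5 | By linear programming, find $u$ with $u\cdot z\ge1$ for all $z$ recorded in this round. Set $\hat w_j:=u/\lVert u\rVert$. |
| | **Output** |
| 6 | Make $O(\log(2/\delta))$ independent runs. Select a returned set within Hausdorff distance $2\zeta_*$ of the outputs of more than half of the runs. |
| 7 | With its vectors, put $h_0(x)=\prod_j\operatorname{sgn}(\hat w_j\cdot x)$. Let $s$ be the majority of $f(x)h_0(x)$ over $O(\log(2/\delta))$ uniform points. Output $h=sh_0$. |

Table 1: The chosen-challenge learning algorithm.

**Theorem 1.** *Fix $a\ge1$ and $0<b\le1/10$. Let $n$ be sufficiently large, $k\le n^{1-b}$, $2^{-n/20}\le\varepsilon<1$ and $0<\delta<1$. There is a bound*
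$$N=n^{O(\kappa\sqrt{\ln\kappa})},\qquad \kappa=2+\frac k{\sqrt n\ln n},$$
*such that $\mathcal L$ reads at most $N\log(2/\delta)$ chosen CRPs, runs in time $N\varepsilon^{-1}\log^2(2/\delta)$, and outputs an XOR arbiter PUF $h$ with $k$ chains.*

*For every challenge distribution $D$, the following is true for all but an $n^{-a}$ fraction of Gaussian instances. Given noise-free responses, with probability at least $1-\delta$:*

1. *$\operatorname{error}_D(h)\le\varepsilon$;*
2. *$h$ is correct on every challenge whose $k$ physical delay differences all exceed $\varepsilon\omega$ in absolute value;*
3. *up to order and signs, $\|\hat w_j-\bar w_j\|\le\varepsilon$ for every $j$.*

*In particular, $N$ is polynomial in $n$ whenever $k=O(\sqrt n\log n)$.*

*Proof.* Note that $\zeta_*$ is a scale. Call an instance good if it satisfies (2), the conclusions of Lemmas 2 and 3, and those of Lemma 5 for every chain and scale. There are at most $n^2$ such pairs, so an instance is good with probability $1-O(n^{-a-2})$. Fix a good instance. Until the error under $D$ is considered, probabilities refer to the choices of $\mathcal L$.

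*Step 1.* By Hoeffding's inequality, w.o.p. every denominator $\mathbb E_xf_i$ and every entry of the numerators in (4) is estimated within $n^{-9\kappa-4}$. Lemma 2 gives $\mathbb E_xf_i\ge n^{-9\kappa}$ and $\|H_i\|=O(\ln n)$. Hence $\|\hat H_i-H_i\|=O(n^{-5/2})\le\beta^4/2$, and Lemma 3 applies. Let $s_j$ be the signs it provides.

*The rounds.* We claim that a round starting with $\|\hat w_j-s_j\bar w_j\|\le\zeta$ ends, w.o.p., with $\|\hat w_j-s_j\bar w_j\|\le\zeta/2$. The initial condition holds for $\zeta=1$. Write $F=F_{j,\zeta}$ and $A=A_{j,\zeta}$.

A kept point has $|\bar w_j\cdot x|\le3\zeta\sqrt d$, so it lies in $F$. The expected number of drawn points in $F$ is at most $2n^{a+8}N_1$. By the Chernoff bound, step 3 w.o.p. does not abort.

The expected number of drawn points in $F$ that are not $j$-sound is at most $2n^3N_1e^{-n^{0.8}}$, which is negligible. We may thus assume that all kept points are $j$-sound. By Lemma 3 and $\|G(x)\|\le1$, they satisfy
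$$G(x)\cdot u_j=s_jS_j(\Delta(x))+O(\beta^2). \tag{5}$$
Every recorded vector is therefore $z=s_j\operatorname{sgn}(\Delta_j(x))\,x$. A large multiple of $s_jw_j$ shows that the linear program is feasible.

A point of $A$ has $|\bar w_j\cdot x|\le2\eta$, so it is kept if drawn. It is also recorded, by (5) and $|S_j|\ge\sqrt\beta/2$. W.o.p. at least $n^3/2$ drawn points lie in $A$. Given their number, they are independent and uniform in $A$.

By Hoeffding's inequality, w.o.p. all entries of the averages of $z$ and $zz^T$ over these points are within $1/(8d)$ of their expectations. By Lemma 5(ii), these vectors then satisfy the hypotheses of Lemma 6 with $w=s_j\bar w_j$. The new error is at most $23\sqrt d\,\eta\le\zeta/2$, proving the claim.

*Confidence.* A run has at most $n^2$ rounds. So with probability at least $3/4$, it returns a set within Hausdorff distance $\zeta_*$ of $\{\pm\bar w_j\}$. With probability at least $1-\delta/2$, more than half of the runs do so. Step 6 then succeeds, and the selected set is within $3\zeta_*$ of $\{\pm\bar w_j\}$. By (2), these $2k$ true vectors are pairwise more than $1$ apart, so the two sets are matched bijectively. This proves item 3.

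Outside $F_*=\bigcup_jF_{j,\zeta_*}$, we have $|\bar w_j\cdot x|>3\zeta_*\sqrt d$ for all $j$. Hence $fh_0$ is constant there. Since $\operatorname{vol}F_*\le k\zeta_*n^{a+5}\le1/n$, step 7 finds this constant with probability at least $1-\delta/2$. Then $h=f$ outside $F_*$. Item 2 follows from $4n\zeta_*\sqrt2\,\omega\le\varepsilon\omega$. The sign $s$ can be absorbed into one chain.

*Error under $D$.* Since $D$ does not depend on $W$,
$$\mathbb E_W\,D(F_*)\le4k\sqrt n\,\zeta_*\le4\varepsilon n^{-a-5}.$$
Thus $D(F_*)\le\varepsilon$ for all but a $4n^{-a-5}$ fraction of instances. This proves item 1, and the total fraction of excluded instances is at most $n^{-a}$.

*Complexity.* Steps 1 and 4 make $n^{O(\kappa)}N_1$ queries per run. Step 3 draws $n^{O(1)}N_1/\varepsilon$ points in total. Each linear program has $n^{O(1)}N_1$ constraints with coefficients $\pm1$. It suffices to compute eigenvalues, eigenvectors and normalizations to $O(n)$ bits, as all comparisons above have room for an error of $2^{-n}$. Step 6 compares $O(\log^2(2/\delta))$ pairs of sets. The stated bounds follow. ∎

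If $\varepsilon<2^{-n/20}$, the entire response table can be read with $2^n\le\varepsilon^{-20}$ queries. For $k=O(\sqrt n\log n)$, learning therefore takes time polynomial in $n$, $1/\varepsilon$ and $\log(1/\delta)$ for every $\varepsilon$.

## 5 Practical Considerations

**Relation to other learnability results.** For one chain, linear programming and the VC bound [6] already give a learner that needs no discretization. The difficulty lies in the number of chains.

The Perceptron analysis of XOR arbiter PUFs [9] has $k$ in the exponent of $n$. Fourier methods [12, 10] take time $n^{O(k^2/\varepsilon^2)}$ under the uniform distribution. The recent distribution-free algorithm of Alman, Patel and Servedio [1] has dimension dependence $2^{\sqrt n(\log n)^{O(k)}}$. These methods use random CRPs only. The closest comparison with chosen challenges is the $O((nk/\varepsilon)^{k+1})$ bound of [11]. At $k=\sqrt n\log n$ that bound is $2^{\Omega(\sqrt n\log^2n)}$, whereas ours is polynomial.

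Bergadano et al. [5] learn a modular gate applied to threshold gates from membership and equivalence queries. Their approach, through multiplicity automata, covers polynomially many XORed chains whose weights are polynomially bounded integers. It gives no guarantee for rounded real delays, because the device continues to answer according to the unrounded ones.

These earlier results hold for every instance in their respective classes. Theorem 1 instead uses the randomness of manufacture and excludes a small fraction of instances. Its queries, a challenge together with its neighbours, are those of Sayadi et al. [15], who build on Becker's chain-by-chain attack [4]. Our processing of the responses is different, and we do not prove that their optimizers converge. Our constants are large, so we make no efficiency claim for particular lengths such as $n=64$.

**Noisy arbiters.** Majority voting is suggested in [8] as a remedy for metastability. We can bound its cost.

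Say that the noise has *scale $\sigma$* if arbiter outputs are independent across chains and evaluations, and arbiter $j$ is correct with probability at least $1-\frac12e^{-|\Delta_j(x)|/\sigma}$. Adding independent $N(0,\sigma^2/4)$ noise to each $\Delta_j$ has this property, because $1-p(t)\le e^{-t/2}$ for $t\ge0$.

**Corollary 1.** *Under noise of known scale $\sigma$, the guarantees of Theorem 1 can be achieved with time and number of evaluations polynomial in $N$, $e^{k\sigma/\sqrt n}$, $1/\varepsilon$ and $1/\delta$. Errors are measured against the noise-free $f$. For $\sigma=O(1)$ and $k=O(\sqrt n\log n)$, the cost is polynomial in $n$, $1/\varepsilon$ and $1/\delta$.*

*Proof.* Draw all random points of $\mathcal L$ in advance. With their neighbours, they form a list of length $\Pi\le N\varepsilon^{-1}\log(2/\delta)$, after enlarging $N$ by a polynomial factor if necessary. Each entry is uniform, and the list contains every possible query.

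A noisy response at $x$ has correlation at least $B(x)=\prod_j(1-e^{-|\Delta_j(x)|/\sigma})$ with $f(x)$. Since $\int_0^\infty((1-e^{-t})^{-1/2}-1)\,dt=2\ln2$, we have
$$\mathbb E_WB(x)^{-1/2}\le\Big(1+\frac{4\sigma\ln2}{\sqrt{2\pi n}}\Big)^k\le e^{2k\sigma/\sqrt n}.$$
Hence $\mathbb E_xB(x)^{-1/2}\le n^ae^{2k\sigma/\sqrt n}$ for all but an $n^{-a}$ fraction of instances.

Put $U=\Pi n^ae^{2k\sigma/\sqrt n}/\delta$. For such an instance, with probability at least $1-\delta$, every listed point has $B(x)\ge U^{-2}$. Majorities of $O(U^4\log(2\Pi/\delta))$ evaluations then answer all queries correctly, except with probability $\delta$. Apply this argument and Theorem 1 with $a+1$ and $\delta/3$. ∎

If $\sqrt2\,\omega\sigma$ is identified with the arbiter precision $\gamma$ of [8], where $M\approx6\sqrt n\,\omega/\gamma$, the noise factor is $e^{O(k/M)}$. Our bound thus improves as arbiters become more precise, whereas the bound of [8] grows with $M$. The corollary does not cover an arbiter whose output is an exactly fair coin throughout an interval of delay differences.

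**The limit of neighbouring pairs.** Step 1 uses only averages of bounded functions of $(x,f(x),f(x^{\oplus i}))$, that is, statistical queries. For such queries, its range of $k$ is optimal.

**Proposition 1.** *Suppose that $k\le n^{1-b}$ and $\kappa\to\infty$. For every constant $C$, every $i\in I$ and every function $g$ with $|g|\le1$ chosen independently of $W$, w.o.p.*
$$\big|\mathbb E_xg(x,f(x),f(x^{\oplus i}))-\mathbb E_{x,r,r'}\,g(x,r,r')\big|\le n^{-C},$$
*where $r,r'$ are independent fair signs. The failure bound is uniform in $g$ and $i$.*

*Proof.* Write $g=g_0(x)+g_1(x)r+g_2(x)r'+g_3(x)rr'$, with all coefficients bounded by $1$. Since $|\mathbb E\operatorname{sgn}Z\operatorname{sgn}Z'|\le|\rho|$, inequality (3) gives
$$\mathbb E_W(\mathbb E_xg_1f)^2\le2^{-k}+2e^{-n/8}.$$
The same bound applies to the term with $g_2$.

For $g_3$, condition as in Lemma 2. W.o.p. we also have $\sum_l|w_{l,i}|\ge k/2$, and then $\mu_i\le e^{-k/(2\sqrt n)}$. The conditional second moment of $\mathbb E_xg_3f_i$ is at most $\mu_i^2R(1/2)+2e^{-(n-1)/8}$. All three second moments are negligible, and Markov's inequality finishes the proof. ∎

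Consider an attacker making polynomially many adaptive queries of this form, with tolerance $n^{-C}$, and answer each as if the responses were fair coins. The resulting queries are independent of $W$. By a union bound, w.o.p. all the answers are valid, although they carry no information about the instance. This is not a lower bound against arbitrary chosen-challenge attacks.

## 6 Conclusion

All but an inverse-polynomial fraction of XOR arbiter PUFs with independent Gaussian delays and $O(\sqrt n\log n)$ chains can be learned in polynomial time from chosen challenges, without discretizing the delays. The second moments of response flips separate the chains, and linear programming then refines each one. Statistical queries on neighbouring pairs stop being informative beyond this number of chains. We leave open whether other polynomial-time attacks reach further, and whether the same range is attainable for arbitrary real delays.
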